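# Convergence of Myopic Self-Confidence Adaptation: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that pools noisy measurements by French–DeGroot averaging can be more accurate than any of its members, depending on how much weight each member keeps for herself. Como, Fagnani and Proskurnikov studied the game in which every agent selects this weight to minimize the variance of her final estimate. They proved that random asynchronous best responses converge almost surely to the set of Pareto-optimal profiles. We give a short deterministic proof, based on the fact that a best response is a truncated average in suitable coordinates. The proof also gives convergence to a single equilibrium for every order in which all agents keep revising, with a geometric error bound that is independent of the network and of the initial profile.

## I. Introduction

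The wisdom of crowds depends on how individual judgments are combined. Under repeated averaging on a social network, a few central agents may dominate the outcome, however poorly informed they are (Golub and Jackson, 2010). The outcome is most accurate when each agent's social power is proportional to her precision (see, e.g., Tian, Wang and Bullo, 2022). This motivates adjusting the agents' susceptibility to influence; see Tian et al. (2026) for recent work on that optimization problem.

Como, Fagnani and Proskurnikov (2022) let each agent choose her own self-confidence, and analyzed the equilibria of the resulting game. Their 2025 paper, cited below as CFP, establishes that myopic agents find the optimum: from every initial condition, the asynchronous best response dynamics converges almost surely to the set $\mathcal Z^*$ of strict Nash equilibria (CFP, Theorem 3).

Their proof, the only earlier one we know of, has four parts. An auxiliary Markov chain on subsets of agents shows that stubborn agents disappear. An a priori bound keeps limit points away from the discontinuities of the costs. A potential and continuity argument shows that limit points are equilibria. A separate classification, obtained by changing the influence matrix, places these equilibria in $\mathcal Z^*$.

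### Contributions of this paper

We replace this scheme by one induction and one inequality. Call a *round* a stretch of time in which everybody revises. The induction shows that the $k$-th least precise agent is never stubborn after $k$ rounds. Inequality (4) below then shows that each further round shrinks the spread of certain scores by a fixed factor. No auxiliary chain, limit-point argument or classification of equilibria is needed. The conclusion is also stronger, since it gives a single limit and a rate.

Several ingredients are due to Como, Fagnani and Proskurnikov and are proved again here: the best response formula (3), Proposition 3, and the monotonicity of the largest score. Comparing the largest and smallest values is a classical method for asynchronous averaging (Tsitsiklis, Bertsekas and Athans, 1986). Averaging followed by projection was studied by Nedić, Ozdaglar and Parrilo (2010), and it appears as the best response of a quadratic game in Ampeliotis and Berberidis (2020). What we add is the lower bound (4), the contraction it yields, and the induction over rounds.

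### Structure of the paper

Section II defines the game. Sections III and IV treat Pareto optimality, best responses and equilibria. Section V proves convergence, and Section VI revisits an example. The convergence proof uses only Lemma 1 and Propositions 2 and 3. Sections III and IV-B are included so that all three theorems of CFP are covered, with their original numbering.

### Notational conventions and graph-theoretic notions

We write $\mathbf 1$ for the all-ones vector and $[z]$ for the diagonal matrix with diagonal $z$. Vector inequalities are entrywise, and $z_{-k}$ is $z$ without its $k$-th entry.

The graph $\mathcal G_P$ has a link $(i,j)$ when $P_{ij}>0$. For a set of nodes $\mathcal S$, the graph $\mathcal G_P[\mathcal S]$ on $\mathcal S$ has a link $(i,j)$, $i\ne j$, when some path from $i$ to $j$ in $\mathcal G_P$ has no intermediate node in $\mathcal S$. A *directed ring* is a graph consisting of one directed cycle.

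## II. Problem Setup and Preliminary Results

Fix $n\ge2$ agents and an irreducible aperiodic row-stochastic matrix $P$, with invariant probability vector $\pi>0$. A *self-confidence profile* is a vector $z\in[0,1]^n$. Agent $i$ is *stubborn* if $z_i=1$, and $\mathcal S(z)$ is the set of stubborn agents.

### A. Wisdom of agents and distributed estimation

The initial opinions are unbiased, uncorrelated measurements of one scalar, with variances $\sigma_i^2>0$. The opinion vector is repeatedly multiplied by
$$W(z)=[z]+(I-[z])P.$$
With $H(z)=\lim_{t\to\infty}W(z)^t$, the final estimate of agent $i$ has variance
$$v_i(z)=\sum_j H_{ij}(z)^2\sigma_j^2 .$$
Put
$$w_i=\sigma_i^{-2},\qquad \mu_i=\frac{w_i}{\sum_j w_j},\qquad \delta=\min_i\mu_i,\qquad c_i=\pi_i\sigma_i^2 .$$
The *score* of a non-stubborn agent is
$$y_i=\frac{c_i}{1-z_i}.$$
Choosing $z_i\in[0,1)$ is the same as choosing $y_i\in[c_i,\infty)$.

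We use two textbook facts about finite Markov chains (Norris, 1997, Chapter 1). An irreducible chain almost surely visits every state. If it is also aperiodic, every row of the $t$-th power of its transition matrix tends to its unique invariant probability vector.

**Lemma 1.** *The limit $H(z)$ exists for every $z$.*

*(i) If $z<\mathbf 1$, then every row of $H(z)$ equals $p$ and every $v_i(z)$ equals $V(y)$, where*
$$p_j=\frac{w_jy_j}{\sum_l w_ly_l},\qquad V(y)=\frac{\sum_j w_jy_j^2}{\big(\sum_j w_jy_j\big)^2}. \tag{1}$$

*(ii) If $\mathcal S(z)\neq\emptyset$, then row $i$ of $H(z)$ is the law of the first state in $\mathcal S(z)$ visited by the $P$-chain started at $i$. In particular, $v_i(z)=\sigma_i^2$ if $i$ is stubborn.*

*Proof.* (i) The graph of $W(z)$ contains $\mathcal G_P$, so $W(z)$ is irreducible and aperiodic. Since $I-W(z)=(I-[z])(I-P)$, the row vector with entries $\pi_j/(1-z_j)=w_jy_j$ is invariant.

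(ii) The $W(z)$-chain follows the $P$-chain, with almost surely finite pauses, until it reaches $\mathcal S(z)$. There it stops. ∎

### B. Problem setup

Agent $k$ chooses $z_k$ to minimize $v_k$, so her best response set is
$$\mathcal B_k(z_{-k})=\operatorname*{argmin}_{z_k\in[0,1]}v_k(z_k,z_{-k}).$$
A profile is a *Nash equilibrium* if $z_k\in\mathcal B_k(z_{-k})$ for all $k$, and a *strict* one if $\mathcal B_k(z_{-k})=\{z_k\}$ for all $k$. It is *Pareto-optimal* if no profile lowers some $v_i$ without raising another.

**Problem statement.** We want to show that repeated best responses converge to
$$\mathcal Z^*=\{\mathbf 1-\alpha c:\ 0<\alpha\le 1/\max_i c_i\}=\{z\in[0,1)^n:\ y_1=\dots=y_n\}. \tag{2}$$
In other words, the scores must reach consensus.

## III. Pareto-Optimal Self-Confidence Profiles

**Proposition 1.** *The Pareto-optimal profiles are exactly those of $\mathcal Z^*$.*

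*Proof.* Every probability vector $h$ satisfies
$$\sum_j h_j^2\sigma_j^2=\frac1{\sum_j w_j}+\sum_j(h_j-\mu_j)^2\sigma_j^2 .$$
Thus $v_i(z)\ge1/\sum_jw_j$, with equality exactly when row $i$ of $H(z)$ is $\mu$. The row of a stubborn agent is a unit vector, so it is not $\mu$. By (1), equality therefore holds for all agents exactly on the nonempty set $\mathcal Z^*$. ∎

## IV. Best-Response Maps and Nash Equilibria

### A. The best response correspondence and its properties

**Proposition 2.** *If $z_{-k}<\mathbf 1$, then agent $k$ has a unique best response. It is smaller than $1$, and its score is*
$$y_k=\max\{c_k,a_k\},\qquad a_k=\frac{\sum_{j\ne k}(w_jy_j)\,y_j}{\sum_{j\ne k}w_jy_j}. \tag{3}$$
*In the profile obtained after this response,*
$$y_k\ \ge\ \delta\max_j y_j+(1-\delta)\min_j y_j. \tag{4}$$

*Proof.* By (1),
$$\frac{\partial V}{\partial y_k}=\frac{2w_k}{\big(\sum_j w_jy_j\big)^3}\sum_j w_jy_j\,(y_k-y_j). \tag{5}$$
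The term $j=k$ vanishes, so (5) has the sign of $y_k-a_k$. Hence $V$ decreases strictly until $y_k=a_k$, and then increases strictly towards its limit $1/w_k=v_k(1,z_{-k})$. This proves the claims up to (3).

At the best response, (5) is nonnegative, which says that $y_k\ge\sum_jp_jy_j$. If $y_l$ is a largest score, then $p_l\ge\mu_l\ge\delta$ by (1). This gives (4). ∎

**Proposition 3.** *If some agent other than $k$ is stubborn, then $\mathcal B_k(z_{-k})$ is $[0,1)$, $[0,1]$ or $\{1\}$. It is not $\{1\}$ if $\sigma_j^2\le\sigma_k^2$ for every stubborn $j$.*

*Proof.* By Lemma 1(ii), row $k$ of $H(z)$ is the same probability vector $h$ for all $z_k<1$, and $h$ is supported on the other stubborn agents. So $v_k$ is constant for $z_k\in[0,1)$. Under the assumption on the variances, this constant is
$$\sum_jh_j^2\sigma_j^2\ \le\ \sum_jh_j\sigma_k^2=v_k(1,z_{-k}). \tag{6}$$
∎

### B. The structure of Nash equilibria

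**Theorem 1.** *The Nash equilibria in $[0,1)^n$ are exactly the points of $\mathcal Z^*$, and all of them are strict.*

*Proof.* At such an equilibrium, apply (4) to an agent with the smallest score. This gives $\min_jy_j\ge\max_jy_j$. Conversely, if all scores are equal, then $a_k=y_k\ge c_k$, so $z_k$ is the unique best response by (3). ∎

The next proof is a condensed form of the argument in CFP.

**Theorem 2.** *Let $z$ be a Nash equilibrium with $\mathcal S=\mathcal S(z)\ne\emptyset$. Then $z$ is not strict, $|\mathcal S|\ge2$, the agents in $\mathcal S$ have equal variances, and $\mathcal G_P[\mathcal S]$ is a directed ring.*

*Proof.* Proposition 2 excludes $|\mathcal S|=1$. Let $k$ be any agent of largest variance within $\mathcal S$. Since $1$ is a best response for her, (6) is an equality. So $z$ is not strict, and $h$ is concentrated on a single agent $j$, with $\sigma_j^2=\sigma_k^2$.

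By Lemma 1(ii), the support of $h$ is the set of out-neighbors of $k$ in $\mathcal G_P[\mathcal S]$. Thus every node of largest variance has exactly one out-neighbor, again of largest variance. The graph $\mathcal G_P[\mathcal S]$ inherits strong connectivity from $\mathcal G_P$, so these nodes exhaust $\mathcal S$ and form one cycle. ∎

Consequently, $\mathcal Z^*$ is the set of all strict Nash equilibria.

## V. Asynchronous Best Response Dynamics

A *best response sequence* starts at any $z(0)\in[0,1]^n$. At step $t=0,1,\dots$, one active agent $k$ chooses $z_k(t+1)\in\mathcal B_k(z_{-k}(t))$, and the other entries do not change. We consider sequences such that

- **(a)** every agent is active infinitely often;
- **(b)** an active agent chooses $1$ only if it is her only best response.

In the *asynchronous best response dynamics* of CFP, the active agents are independent and uniformly distributed, and each response is drawn uniformly from the best response set. Then (a) holds almost surely. So does (b), because by Propositions 2 and 3 a best response set is either a point or an interval of length one.

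Divide time into *rounds*. Set $T_0=0$, and let $T_r$ be the least integer such that every agent is active at some step in $[T_{r-1},T_r)$. By (a), all $T_r$ are finite.

**Theorem 3.** *Every best response sequence satisfying (a) and (b) converges to a point $z^*\in\mathcal Z^*$, and*
$$\|z(t)-z^*\|_\infty\le(1-\delta)^r\qquad\text{for all } r\ge0,\ t\ge T_{n+r}. \tag{7}$$
*In particular, for every initial distribution on $[0,1]^n$, the asynchronous best response dynamics converges almost surely to a random point of $\mathcal Z^*$.*

*Proof.* **Stubbornness disappears.** Label the agents so that $\sigma_1^2\ge\dots\ge\sigma_n^2$. We show by induction on $k$ that $z_k(t)<1$ for all $t\ge T_k$.

From time $T_{k-1}$ on, none of the agents $1,\dots,k-1$ is stubborn, so every stubborn agent has variance at most $\sigma_k^2$. By Propositions 2 and 3 and condition (b), agent $k$ then chooses a value below $1$ whenever she is active. She is active at some step in $[T_{k-1},T_k)$, which completes the induction.

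**The scores contract.** For $t\ge T_n$, let $m(t)>0$ and $M(t)<\infty$ be the smallest and largest scores. In (3), the average $a_k$ lies in $[m(t),M(t)]$, and $c_k\le y_k(t)\le M(t)$. So the new score also lies in $[m(t),M(t)]$, and these intervals are nested.

Consider a round $[s,t)$ with $s\ge T_n$. Each score at time $t$ was chosen at some step $\tau\in[s,t)$. By (4) and nesting, it is at least
$$\delta M(\tau+1)+(1-\delta)m(\tau+1)\ \ge\ \delta M(t)+(1-\delta)m(s).$$
In particular this bounds $m(t)$ from below. Dividing by $M(t)$ and using $M(t)\le M(s)$, we obtain
$$1-\frac{m(t)}{M(t)}\ \le\ (1-\delta)\Big(1-\frac{m(s)}{M(s)}\Big).$$
Hence $1-m(t)/M(t)\le(1-\delta)^r$ for all $t\ge T_{n+r}$.

The nested intervals therefore shrink to a point $y^*$, and $y^*\ge\max_ic_i$ because $y_i(t)\ge c_i$. Put $z^*=\mathbf 1-c/y^*\in\mathcal Z^*$. Both $y_i(t)$ and $y^*$ are at least $c_i$ and lie in $[m(t),M(t)]$, so
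$$|z_i(t)-z_i^*|=\frac{c_i\,|y_i(t)-y^*|}{y_i(t)\,y^*}\le\frac{|y_i(t)-y^*|}{\max\{y_i(t),y^*\}}\le1-\frac{m(t)}{M(t)}.$$
This is (7). ∎

**Remark 1.** Under uniform activation, the length of a round is a coupon collector's time, with mean at most $n(1+\ln n)$. For $0<\varepsilon<1$, the expected time after which the profile stays within $\varepsilon$ of its limit is thus at most
$$n(1+\ln n)\big(n+\lceil\delta^{-1}\ln(1/\varepsilon)\rceil\big).$$

**Remark 2.** If $z(0)<\mathbf 1$, nobody ever becomes stubborn, by Proposition 2. The intervals are then nested from time $0$. So $y^*\in[m(0),M(0)]$, and (7) holds already for $t\ge T_r$.

**Remark 3.** Condition (b) cannot be dropped. For two agents with equal variances, the constant sequence $z(t)=(1,1)$ is a best response sequence.

## VI. Numerical Example

CFP simulate a network of four agents with
$$\sigma=(0.32,\,0.35,\,0.38,\,0.29),\qquad c\approx(0.0257,\,0.0218,\,0.0442,\,0.0223).$$
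Here $\delta\approx0.188$, so each round multiplies the bound (7) by about $0.812$.

For $z(0)=\frac12\mathbf 1$, the initial scores are $2c_i$. By Remark 2, the parameter $\alpha=1/y^*$ of the limit lies between approximately $11.3$ and $22.9$, for every activation order satisfying (a). The two runs that CFP report from this profile give $\alpha\approx12.92$ and $\alpha\approx21.62$, near the two ends of this interval.

## VII. Conclusions and Future Work

After at most $n$ rounds, myopic self-confidence adaptation is a truncated averaging of the scores $\pi_i\sigma_i^2/(1-z_i)$, and the optimal profiles are its consensus states. Convergence follows by comparing the largest score with the smallest.

We have not tried to optimize the factor $1-\delta$ or the $n$ initial rounds. It would be interesting to determine the sharp rate under uniform activation, as well as the law of the selected equilibrium.
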